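# On the feasible sets that admit a characterization of the solution set for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

### Abstract

We study vector equilibrium problems on a closed convex subset $K$ of a Banach space. The bifunction is continuous, $C$-pseudomonotone, $C$-convex in its second variable and zero on the diagonal. Suppose first that the objective space is finite-dimensional and $C$ is not a half-space. If $K$ is weakly locally compact, we prove that the recession condition $R_1=\{0\}$ and the coercivity condition are each equivalent to nonemptiness and boundedness of the solution set. Moreover, a nonempty compact solution set is connected, and it forces every linearly scalarized problem to be solvable. On every other closed convex set, each of these four statements fails for some Lipschitz convex vector optimization problem. For separable $K$ and pseudomonotone scalarizations, we determine exactly which sets of weights can be solvable when the solution set is nonempty and bounded. Finally, Alspach's fixed point free isometry yields a weakly locally compact set in Hilbert space on which all four statements fail for an infinite-dimensional objective space.

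Keywords: Vector equilibrium problem, linear scalarization, asymptotic cone, coercivity condition, weak local compactness, connectedness.

2020 MSC: 90C29, 90C33, 49J40, 46B15.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. Let $Y$ be a real normed space and $C\ne Y$ a closed convex cone with nonempty interior. Given $h:K\times K\to Y$, the vector equilibrium problem (VEP) asks for $\bar x\in K$ such that
$$h(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$
We write $\bar X$ for its solution set and put $K_r=\{x\in K:\|x\|\le r\}$.

Three tests are commonly used to decide whether $\bar X$ is nonempty and bounded. The first is triviality of the cone
$$R_1=\{d\in K^\infty:\ h(y,y+td)\notin\operatorname{int}C\ \ \forall y\in K,\ \forall t>0\},$$
where $K^\infty$ is the recession cone of $K$. The second is the coercivity condition
$$\textbf{(C)}\qquad \exists r>0\quad\forall x\in K\setminus K_r\quad\exists y\in K_r:\quad h(x,y)\in-\operatorname{int}C.$$
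The third examines the linearly scalarized problems.

For scalar pseudomonotone problems, characterizations of the first two kinds are due to Flores-Bazán [9] and to Bianchi and Pini [5]. Vector versions, under additional hypotheses, appear in [10] for finite-dimensional spaces and in [3, 17, 19] for reflexive spaces. The third test goes back to Deng [6] for convex vector optimization. Huang, Fang and Yang [13] extended it to vector variational inequalities. Fan, Jing and Zhong [7] removed a recession hypothesis from that result in finite dimensions and gave an infinite-dimensional version. Related connectedness theorems are in [11, 20]. These scalarization results concern problems whose scalarizations are pseudomonotone.

Wang and Gao [18] compared the three tests for $\dim X<\infty$. For $C$-pseudomonotone problems they showed that $R_1=\{0\}$ implies (C), and that (C) makes the vector and scalarized solution sets nonempty and compact. This leaves two questions: are the tests also necessary, and on which feasible sets do they work?

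Under the standard Assumption 3.1 below, we obtain the following answers.

1. Let $\dim Y<\infty$ and let $C$ not be a half-space. The characterizations hold for all problems on $K$ **if and only if $K$ is weakly locally compact** (Theorem 3.10). The positive part also covers the setting of [18], where $\dim X<\infty$ and $Y$ is arbitrary.
2. Let $\dim Y<\infty$ and let $K$ be separable. Consider problems with pseudomonotone scalarizations and a nonempty bounded solution set. Depending only on $K$, the possible sets of solvable weights are the full set alone, all nonempty closed sets, or all nonempty analytic sets (Theorem 3.11).
3. In Hilbert space, every nonempty finite-dimensional compact metric space is homeomorphic to the solution set of an unconstrained convex quadratic problem (Theorem 4.1). In $\mathbb R^n$ such solution sets are always connected, by a recent theorem of Hieu [12].
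4. When both $X$ and $Y$ are infinite-dimensional, weak local compactness is no longer sufficient, even for Lipschitz vector variational inequalities in Hilbert space (Theorem 4.3).

Section 2 collects notation and facts about convex sets. Section 3 proves the characterizations and the necessity of weak local compactness. Section 4 treats the two classes of problems in Hilbert space.

## 2. Notations and preliminaries

Topological terms refer to the norm topology unless we say otherwise. We write $u\le_Cv$ when $v-u\in C$. Fix $e\in\operatorname{int}C$ and let
$$C^{*0}=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
This set of *weights* is convex, bounded and $w^*$-compact. It is a singleton exactly when $C$ is a half-space. Also, $v\in\operatorname{int}C$ if and only if $\lambda(v)>0$ for all $\lambda\in C^{*0}$.

The solution set of the scalarized problem $(EP_\lambda)$ and the set of *solvable weights* are
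$$\bar X_\lambda=\{x\in K:\lambda h(x,y)\ge0\ \ \forall y\in K\},\qquad \Lambda(h)=\{\lambda\in C^{*0}:\bar X_\lambda\neq\emptyset\}.$$

**Definition 2.1.** A mapping $f:K\to Y$ is *$C$-convex* if $f(tx+(1-t)y)\le_Ctf(x)+(1-t)f(y)$ for $x,y\in K$ and $t\in[0,1]$. The bifunction $h$ is *$C$-pseudomonotone* if
$$h(x,y)\notin-\operatorname{int}C\ \Longrightarrow\ h(y,x)\notin\operatorname{int}C.$$
For $Y=\mathbb R$ and $C=\mathbb R_+$ we say *pseudomonotone*.

**Definition 2.2.** The set $K$ is *boundedly weakly compact* if every $K_r$ is weakly compact. It is *weakly locally compact* if it is locally compact in the relative weak topology.

Finite-dimensional closed convex sets and weakly compact convex sets are weakly locally compact. So are closed convex subsets of reflexive spaces whose barrier cone has nonempty interior. An infinite-dimensional reflexive space is boundedly weakly compact but not weakly locally compact.

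**Lemma 2.3.** *Suppose that some $x_0\in K$ has a weakly compact neighborhood in the relative weak topology of $K$.*

(i) *There is a weakly continuous seminorm $p$ such that $\{x\in K:p(x)\le c\}$ is weakly compact for every $c$. In particular, $K$ is weakly locally compact and boundedly weakly compact.*

(ii) *If $x_k\in K$ and $\|x_k\|\to\infty$, then along a subsequence there are $t_k\to\infty$ with $x_k/t_k\rightharpoonup d\ne0$.*

*Proof.* For a suitable $p=\max_{i\le n}|\ell_i|$ with $\ell_i\in X^*$, the set $W=\{x\in K:p(x-x_0)\le1\}$ is weakly compact. For $c\ge1$, the set $\{x\in K:p(x-x_0)\le c\}$ is a weakly closed subset of $x_0+c(W-x_0)$. This gives (i).

In (ii), $t_k=p(x_k-x_0)\to\infty$ by (i). The points $x_0+(x_k-x_0)/t_k$ eventually lie in $W$. A subsequence converges weakly to some $x_0+d$, and $p(d)=1$. $\square$

A sequence is *basic* if it is a Schauder basis of its closed linear span. We use two classical results, due to Kadec–Pełczyński and to Mazur.

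**Lemma 2.4** ([1, Section 1.5]).

(i) *A bounded subset of $X$ that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

(ii) *Suppose that $S$ lies in a sphere of positive radius about $0$ and has $0$ in its weak closure. For each finite-dimensional subspace $V$ and each $\varepsilon>0$, there is $x\in S$ such that $\|u\|\le(1+\varepsilon)\|u+sx\|$ for all $u\in V$ and $s\in\mathbb R$.*

**Lemma 2.5.** *Suppose that $0\in K$ and $K$ is not weakly locally compact. Then there are a basic sequence $(v_n)\subset K$ and $\ell\in X^*$ with $\ell(v_n)=1$ for all $n$. If $K$ is not boundedly weakly compact, $(v_n)$ can be chosen bounded.*

*Proof.* Suppose first that some $K_r$ is not weakly compact. Its $w^*$-closure in $X^{**}$ contains a point $x^{**}\notin X$. Choose $\ell\in X^*$ with $x^{**}(\ell)=2$. The set $\{x\in K_r:\ell(x)>1\}$ has $x^{**}$ in its $w^*$-closure, so it is not relatively weakly compact. By Lemma 2.4(i) it contains a basic sequence $(x_n)$. Take $v_n=x_n/\ell(x_n)$.

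Now let $K$ be boundedly weakly compact, and let $U$ be a closed convex weak neighborhood of $0$. By Lemma 2.3, $K\cap U$ is unbounded. Being convex and containing $0$, it has points of every norm. Hence $0$ is in the weak closure of $\{x\in K:\|x\|=2^n\}$ for each $n$.

Repeated use of Lemma 2.4(ii) gives a basic sequence $(v_n)\subset K$ with $\|v_n\|=2^n$ and basis constant at most $2$. Its coordinate functionals extend to $v_n^*\in X^*$ with $\|v_n^*\|\le4\cdot2^{-n}$. Take $\ell=\sum_nv_n^*$. $\square$

**Lemma 2.6** ([8]). *Let $P\subset X$ be nonempty, compact and convex. Let $g:P\times P\to\mathbb R$ be continuous, convex in its second variable and zero on the diagonal. Then some $x\in P$ satisfies $g(x,y)\ge0$ for all $y\in P$.*

## 3. Characterizations of the solution set for (VEP)

### 3.1. Characterizations with the coercivity condition and the asymptotic cone

**Assumption 3.1.** The mapping $h$ is continuous and $C$-pseudomonotone. For every $x\in K$, $h(x,x)=0$ and $h(x,\cdot)$ is $C$-convex.

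The positive results also use the condition
$$\textbf{(F)}\qquad\dim X<\infty\quad\text{or}\quad\dim Y<\infty.$$
For $x,y\in K$ and $N\subset K$, put
$$D(x)=\{y\in K:h(x,y)\in-\operatorname{int}C\},\qquad Q(y)=\{x\in K:h(y,x)\in\operatorname{int}C\},$$
and $Q(N)=\bigcup_{y\in N}Q(y)$. Thus $x\in\bar X$ means $D(x)=\emptyset$. The following facts are standard; compare [4, 18].

**Lemma 3.2.** *Under Assumption 3.1 the following hold.*

(i) *$D(x)$ is convex and $x\notin D(x)$. If $x\in Q(y)$, then $y\in D(x)$.*

(ii) *If $y\in D(x)$, then $]x,y]\subset D(x)$. If $x\in K\setminus Q(y)$, then $[y,x]\cap Q(y)=\emptyset$.*

(iii) *If $y\in D(x)$, $u\in K$ and $x=\alpha u+(1-\alpha)y$ with $0<\alpha<1$, then $u\in Q(x)$.*

(iv) *$\bar X=K\setminus Q(K)=\bigcup_{\lambda\in C^{*0}}\bar X_\lambda$.*

*Proof.* Part (i) follows from the definitions, and (ii) from $h(x,x+t(y-x))\le_Cth(x,y)$ for $t\in[0,1]$. Part (iii) follows from $0\le_C\alpha h(x,u)+(1-\alpha)h(x,y)$.

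By (i), $\bar X\cap Q(K)=\emptyset$. If $y\in D(x)$, continuity gives $y\in D(x_t)$ for $x_t=x+t(y-x)$ with small $t>0$. Then $x\in Q(x_t)$ by (iii). This proves the first equality in (iv).

Clearly $\bar X_\lambda\subset\bar X$. If $x\in\bar X$, we separate $0$ from the open convex set $h(x,K)+\operatorname{int}C$ and obtain $\lambda\in C^{*0}$ with $x\in\bar X_\lambda$. $\square$

**Lemma 3.3.** *Let Assumption 3.1 and* (F) *hold, and let $y\in K$. Suppose that a bounded net $(x_i)\subset K$ converges weakly to $x$, that $\lambda_i\to\lambda$ in $(C^{*0},w^*)$, and that $\lambda_ih(y,x_i)\le0$. Then $\lambda h(y,x)\le0$. Consequently, $K_r\setminus Q(y)$ is weakly closed for every $r$.*

*Proof.* If $\dim X<\infty$, then $h(y,x_i)\to h(y,x)$ in norm, and the claim follows.

If $\dim Y<\infty$, then $\lambda_i\to\lambda$ in norm. By continuity at $x$, there is $t\in(0,1)$ such that $h(y,\cdot)$ is bounded on the points $x_i'=x+t(x_i-x)$. The continuous convex function $\lambda h(y,\cdot)$ is weakly lower semicontinuous. Hence
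$$\lambda h(y,x)\le\liminf\lambda h(y,x_i')=\liminf\lambda_ih(y,x_i')\le(1-t)\lambda h(y,x),$$
so $\lambda h(y,x)\le0$.

The last assertion follows from the compactness of $C^{*0}$, since $x\notin Q(y)$ means that $\lambda h(y,x)\le0$ for some weight $\lambda$. $\square$

For a nonempty finite set $N\subset K$, define
$$w_y(x)=\operatorname{dist}(x,K\setminus Q(y)),\qquad w=\sum_{y\in N}w_y,\qquad\varphi(x)=\frac1{w(x)}\sum_{y\in N}w_y(x)\,y.$$
The map $\varphi$ is continuous on $Q(N)=\{w>0\}$. By Lemma 3.2(i), $\varphi(x)\in D(x)\cap\operatorname{co}N$. Lemma 3.2(i) and (iii) therefore give
$$x\ne\alpha u+(1-\alpha)\varphi(x)\qquad\text{for }x\in Q(N),\ u\in K\setminus Q(x),\ 0\le\alpha<1.\tag{3.1}$$

The next lemma says that finitely many sets $Q(y)$ cannot separate a solution from another solution, or from a direction of $R_1$.

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $\theta:K\to\mathbb R$ be continuous, with $\{|\theta|\le1\}\subset Q(N)$ for a nonempty finite set $N\subset K$. Suppose that $\theta(a)<0$ for some $a\in\bar X$.*

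(i) *No $b\in\bar X$ satisfies $\theta(b)>0$.*

(ii) *If $\{\theta<0\}$ is bounded, then $R_1=\{0\}$.*

*Proof.* We argue by contradiction. In (i), put $\psi(x)=b$ and $P=K\cap\operatorname{span}(N\cup\{a,b\})$. In (ii), take $0\ne d\in R_1$ and put $\psi(x)=x+d$ and $P=K\cap\operatorname{span}(N\cup\{a,d\})$. In both cases $a$ and $\psi(x)$ lie in $K\setminus Q(x)$ for all $x\in K$.

Let $\alpha=\min\{1,\theta^-\}$ and $\beta=\min\{1,\theta^+\}$, and define
$$\Phi(x)=\alpha(x)\psi(x)+\beta(x)a+(1-\alpha(x)-\beta(x))\varphi(x).$$
The last term is read as $0$ where $|\theta|\ge1$. The map $\Phi$ is continuous and sends the finite-dimensional closed convex set $P$ into a bounded subset of $P$. By Brouwer's theorem it has a fixed point $x$.

At most one of $\alpha(x),\beta(x)$ is nonzero, so (3.1) excludes $|\theta(x)|<1$. If $\theta(x)\ge1$, then $x=a$, contrary to $\theta(a)<0$. If $\theta(x)\le-1$, then $x=\psi(x)$. This contradicts $\theta(b)>0$ in (i) and $d\neq0$ in (ii). $\square$

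We first characterize (C) by an analogue of the domination property of vector optimization [16].

**Theorem 3.5.** *Let Assumption 3.1 and* (F) *hold, and let $K$ be boundedly weakly compact. Then* (C) *holds if and only if $\bar X$ is bounded and*
$$\forall x\in K\quad\exists z\in\bar X:\quad h(x,z)\in-C.\tag{3.2}$$
*In this case $\bar X$ is nonempty, weakly compact and weakly connected.*

*Proof.* Suppose that $\bar X\subset K_r$ and (3.2) holds. For $x\in K\setminus K_{r+1}$, take $y\in D(x)$ and take $z$ from (3.2). Then $(1-t)z+ty\in D(x)\cap K_{r+1}$ for small $t>0$. So (C) holds.

Conversely, let (C) hold with radius $r$, and let $s>r$. A solution of the problem restricted to $K_s$ lies in $K_r$, and it solves (VEP) by Lemma 3.2(ii). Thus the restricted problem has solution set $\bar X$. Since $K_s$ can be made to contain any given point of $K$, we may assume that $K$ is weakly compact. By Lemma 3.3, each $Q(y)$ is then relatively weakly open, and $\bar X=K\setminus Q(K)$ is weakly compact.

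Fix $x_0\in K$ and let $\Gamma=\{z\in K:h(x_0,z)\in-C\}$. This set is closed and convex and contains $x_0$. Suppose that $\Gamma\cap\bar X=\emptyset$. Then $\Gamma\subset Q(N)$ for some finite $N$. Define
$$\alpha(x)=\frac{\operatorname{dist}(x,\Gamma)}{\operatorname{dist}(x,\Gamma)+w(x)},\qquad\Phi(x)=\alpha(x)x_0+(1-\alpha(x))\varphi(x),$$
where the last term is $0$ if $w(x)=0$. This is a continuous self-map of $\operatorname{co}(N\cup\{x_0\})$, so it has a fixed point $x$. There are three cases.

- If $\alpha(x)=0$, then $x=\varphi(x)\in D(x)$, which is impossible.
- If $\alpha(x)=1$, then $x=x_0$, although $\alpha(x_0)=0$.
- If $0<\alpha(x)<1$, then $x\notin\Gamma$. Hence $x\notin D(x_0)$ and $x_0\notin Q(x)$, which contradicts (3.1).

This proves (3.2). In particular, $\bar X\ne\emptyset$.

Finally, suppose that $\bar X$ is the disjoint union of two nonempty weakly closed sets. Urysohn's lemma gives a weakly continuous $\theta:K\to\mathbb R$ equal to $-2$ on one and $2$ on the other. The set $\{|\theta|\le1\}$ is weakly compact and misses $\bar X$, so finitely many sets $Q(y)$ cover it. This contradicts Lemma 3.4(i). $\square$

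**Theorem 3.6.** *Let Assumption 3.1 and* (F) *hold, and let $K$ be weakly locally compact. The following are equivalent:*

(i) *$R_1=\{0\}$;*

(ii) *condition* (C) *holds;*

(iii) *$\bar X$ is nonempty, weakly compact and weakly connected;*

(iv) *$\bar X$ is nonempty and bounded.*

*Proof.* (i)$\Rightarrow$(ii). If (C) fails, there are $x_k\in K\setminus K_k$ with $D(x_k)\cap K_k=\emptyset$. Hence $x_k\notin Q(K_k)$. Take $t_k$ and $d\ne0$ from Lemma 2.3(ii). For $y\in K$ and $t>0$,
$$y+\frac t{t_k}(x_k-y)\rightharpoonup y+td.\tag{3.3}$$
By Lemma 3.2(ii), the points on the left eventually lie in $K\setminus Q(y)$. By Lemma 3.3, so does $y+td$. Thus $d\in R_1$.

(ii)$\Rightarrow$(iii) follows from Theorem 3.5, and (iii)$\Rightarrow$(iv) is clear.

(iv)$\Rightarrow$(i). Take $p$ from Lemma 2.3, choose $c>1+\sup_{\bar X}p$, and put $\theta=p-c$. The set $\{|\theta|\le1\}$ is weakly compact and misses $\bar X$. By Lemmas 3.2(iv) and 3.3, finitely many sets $Q(y)$ cover it. The set $\{\theta<0\}$ is bounded and contains $\bar X$, so Lemma 3.4(ii) applies. $\square$

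*Remark 3.7.* Existence under coercivity goes back to [4]. For $\dim X<\infty$, the implication (i)$\Rightarrow$(ii) is [18, Theorem 3.16]. Connectedness is stated in [18, Theorem 4.8] for bounded $h$, by reference to an argument that needs the sets $\bar X_\lambda$ to be convex. The proof above needs neither property.

Theorems 3.6 and 3.8 disagree with [18, Remark 3.13]. That remark rests on the example $h(x,y)=(x^2(y-x),\,y-x)$ on $K=\mathbb R_+$. There $h(x,0)\in-\operatorname{int}\mathbb R^2_+$ for all $x>0$. So (C) does hold, and $\bar X_\lambda=\{0\}$ for every $\lambda$.

### 3.2. Characterizations with the linearly scalarized problems

Part (i) below does not require any scalarization to be pseudomonotone.

**Theorem 3.8.** *Let Assumption 3.1 and* (F) *hold, and let $K$ be weakly locally compact.*

(i) *If $\bar X$ is nonempty and compact, then so is $\bar X_\lambda$ for every $\lambda\in C^{*0}$.*

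(ii) *Suppose that every $\lambda h$ is pseudomonotone. Then $\bar X$ is nonempty and bounded if and only if every $\bar X_\lambda$ is nonempty and bounded.*

*Proof.* (i) Theorems 3.5 and 3.6 give (3.2). The set $Z=\overline{\operatorname{co}}\,\bar X$ is compact. Fix a weight $\lambda$, a nonempty finite set $N\subset K$ and $\varepsilon\in(0,1)$.

Apply Lemma 2.6 to $\lambda h$ on $(1-\varepsilon)Z+\varepsilon\operatorname{co}N$, and call the resulting point $x_\varepsilon$. Choose $z\in\bar X$ with $h(x_\varepsilon,z)\in-C$. For $y\in N$,
$$0\le\lambda h(x_\varepsilon,(1-\varepsilon)z+\varepsilon y)\le\varepsilon\,\lambda h(x_\varepsilon,y).$$
As $\varepsilon\to0$, the points $x_\varepsilon$ have a cluster point $x\in Z$, and $\lambda h(x,y)\ge0$ for all $y\in N$.

Thus the compact sets $\{x\in Z:\lambda h(x,y)\ge0\}$, $y\in K$, have the finite intersection property. Hence $\bar X_\lambda\ne\emptyset$. It is compact as a closed subset of $\bar X$.

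(ii) Let $R_1^\lambda$ be the cone $R_1$ of the scalar bifunction $\lambda h$. By Theorem 3.6, $\bar X_\lambda$ is nonempty and bounded if and only if $R_1^\lambda=\{0\}$. Since $R_1^\lambda\subset R_1$, the "only if" part follows.

For the converse we follow [18, Theorem 3.6]. The set $\bar X$ is nonempty. If it is unbounded, there are $x_k\in\bar X_{\lambda_k}$ with $\|x_k\|\to\infty$. Pseudomonotonicity and convexity give $\lambda_kh(y,\cdot)\le0$ on $[y,x_k]$ for all $y\in K$. Take $d\neq0$ from Lemma 2.3(ii), and pass to a subnet along which $\lambda_k\to\lambda$. Then (3.3) and Lemma 3.3 give $d\in R_1^\lambda$, a contradiction. $\square$

### 3.3. Necessity of weak local compactness

If $f:K\to Y$ is continuous and $C$-convex, then $h_f(x,y)=f(y)-f(x)$ satisfies Assumption 3.1. All its scalarizations are pseudomonotone, and $\bar X_\lambda=\operatorname{argmin}_K\lambda f$.

Recall that a nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Coding analytic sets by attainment problems in nonreflexive spaces is an idea of Kaufman [14]; see also Kurka [15].

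**Theorem 3.9.** *Let $\dim Y<\infty$ and suppose that $K$ is not weakly locally compact.*

(i) *For every closed set $E\subset C^{*0}$, possibly empty, there is a Lipschitz $C$-convex $f:X\to Y$ such that $h_f$ has the following properties on $K$: $R_1=\{0\}$, $\Lambda(h_f)=E$, and $\bar X$ is the image of $E$ under an affine injection.*

(ii) *Suppose that $K$ is not boundedly weakly compact. Then $f$ in* (i) *can be chosen so that* (C) *holds. Moreover, for every nonempty analytic $E\subset C^{*0}$ there is a Lipschitz $C$-convex $f$ such that* (C) *holds and $\Lambda(h_f)=E$.*

*Proof.* After a translation, $0\in K$. Take $(v_n)$ and $\ell$ from Lemma 2.5, with $(v_n)$ bounded in case (ii). Extend the coordinate functionals $v_n^*$ continuously to $X$.

Identify $Y$ and $Y^*$ with Euclidean $\mathbb R^m$, and choose $\rho>0$ with $|\lambda|\le\rho$ on $C^{*0}$. Define affine maps
$$j(\lambda)=\sum_{i=1}^m\frac{\lambda_i+\rho}{4m\rho}\,v_i,\qquad T(x)=\big(4m\rho\,v_i^*(x)-\rho\big)_{i=1}^m,$$
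and let $V=\overline{\operatorname{span}}\{v_n:n>m\}$. For $\lambda\in C^{*0}$ and $z\in V$ we have $2j(\lambda)\in K$ and $T(j(\lambda)+z)=\lambda$.

*Step 1: the construction.* We use a family of triples $(\tau,z,\varepsilon)\in C^{*0}\times(K\cap V)\times\mathbb R_+$. Each triple determines the point $u=j(\tau)+z/2\in K$.

The *auxiliary* triples are $(\tau,v_n,1/n)$, where $\tau\in C^{*0}$ and $n>m$ is even. In the construction for closed $E$, the *principal* triples are $(\tau,0,0)$ with $\tau\in E$.

In the construction for analytic $E$, write $E=\pi(\mathbb N^{\mathbb N})$ with $\pi$ continuous. Assign distinct odd integers $n(s)>m$ to the nonempty finite sequences $s$ of positive integers. The principal triples are then
$$\Big(\pi(\sigma),\ \sum_{l\ge1}2^{-l}v_{n(\sigma|l)},\ 0\Big),\qquad\sigma\in\mathbb N^{\mathbb N},$$
where $\sigma|l$ is the initial segment of length $l$.

Let $\mu$ range over the finitely supported probability measures on the family, and write $\mu[\cdot]$ for averages. Choose $L$ so that each function $\langle\lambda,T(\cdot)\rangle$, $\lambda\in C^{*0}$, is $(L-1)$-Lipschitz. Put
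$$g(x)=\inf_\mu\Big\{\mu\big[\tfrac12|\tau|^2+\varepsilon\big]+L\|x-\mu[u]\|\Big\},\qquad f(x)=g(x)e-T(x).$$
The function $g$ is finite, convex and Lipschitz. So $f$ is $C$-convex and Lipschitz.

Let $G_\lambda=\lambda f+\frac12|\lambda|^2$. Since $T(\mu[u])=\mu[\tau]$,
$$G_\lambda(x)\ge\inf_\mu\Big\{\mu\big[\tfrac12|\tau-\lambda|^2+\varepsilon\big]+\|x-\mu[u]\|\Big\}\ge0.\tag{3.4}$$
For a single triple, $G_\lambda(u)\le\frac12|\tau-\lambda|^2+\varepsilon$. The auxiliary triples therefore give $\inf_KG_\lambda=0$ for every weight. The principal triples show that this infimum is attained when $\lambda\in E$.

*Step 2: no other weight is solvable.* Let $G_\lambda(x)=0$. By (3.4) there are measures $\mu_k$ with
$$\mu_k[|\tau-\lambda|^2]\to0,\qquad\mu_k[\varepsilon]\to0,\qquad\mu_k[z]\to\bar z:=2(x-j(\lambda))\in V.\tag{3.5}$$
For even $n>m$ we have $0\le v_n^*(\mu_k[z])\le n\,\mu_k[\varepsilon]$, so $v_n^*(\bar z)=0$.

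In the closed construction the odd coordinates vanish as well. Thus $\bar z=0$ and $x=j(\lambda)$. The total mass of the auxiliary triples equals $\ell(\mu_k[z])$, so it tends to $0$. The first limit in (3.5) now forces $\lambda\in E$. Hence $\Lambda(h_f)=E$, and $\bar X=j(E)$ by Lemma 3.2(iv).

In the analytic construction, the sequences $a^k=(v_n^*(\mu_k[z]))_n$ are probability vectors. They converge coordinatewise to $a=(v_n^*(\bar z))_n$. Applying $\ell$ to the basis expansion of $\bar z$ gives
$$\sum_na_n=\ell(\bar z)=\lim_k\ell(\mu_k[z])=1.$$
By Scheffé's lemma, $a^k\to a$ in $\ell^1$. In particular, the mass of the auxiliary triples tends to $0$.

For $s$ of length $l$ we have $\mu_k\{\sigma:\sigma|l=s\}=2^la^k_{n(s)}$. By the convergence in $\ell^1$, there are finite sets $F_l$ with
$$\mu_k\{\sigma:\sigma|l\notin F_l\}\le2^{-l-2}\qquad\text{for all }k.$$
The set $M=\{\sigma:\sigma|l\in F_l\ \forall l\}$ is compact, and $\mu_k(M)\ge\frac12$ for large $k$. The first limit in (3.5) gives $\lambda\in\pi(M)\subset E$.

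*Step 3: the cone $R_1$ and condition* (C). Let $d\in R_1$. For each $t>0$, some weight $\lambda$ satisfies $G_\lambda(td)\le G_\lambda(0)$. The right side is bounded in $\lambda$. By (3.4), the ray $\mathbb R_+d$ stays within bounded distance of the set of points $\mu[u]$. These points lie in $\overline{\operatorname{span}}\{v_n\}$ and have all coordinates in $[0,1]$. Therefore $d$ lies in this span and all its coordinates vanish. So $d=0$.

If $(v_n)$ is bounded, (3.4) gives $G_\lambda(x)\ge\|x\|-c$ with $c$ independent of $\lambda$. Hence $h_f(x,0)\in-\operatorname{int}C$ for large $\|x\|$, and (C) holds. $\square$

We can now state the main result.

**Theorem 3.10.** *Fix a finite-dimensional $Y$ and a cone $C$ that is not a half-space. Then $K$ is weakly locally compact if and only if any one of the following statements holds for all $h$ satisfying Assumption 3.1:*

(a) *$\bar X$ is nonempty and bounded if and only if $R_1=\{0\}$;*

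(b) *$\bar X$ is nonempty and bounded if and only if* (C) *holds;*

(c) *if $\bar X$ is nonempty and compact, then every $\bar X_\lambda$ is nonempty and compact;*

(d) *if $\bar X$ is nonempty and compact, then it is connected.*

*Proof.* Let $K$ be weakly locally compact. Theorems 3.6 and 3.8 give all four statements, because the weak and norm topologies agree on a compact set.

Otherwise we apply Theorem 3.9. The choice $E=\emptyset$ refutes (a). A two-point set $E$ refutes (c) and (d), since $C^{*0}$ contains a nondegenerate segment.

If $K$ is not boundedly weakly compact, $E=\emptyset$ refutes (b) by Theorem 3.9(ii). If $K$ is boundedly weakly compact, a two-point set $E$ refutes (b). Indeed, under (C) every $\lambda f$ would attain its infimum over $K$ on a weakly compact set $K_r$. $\square$

The next theorem describes exactly how far scalarization can fail.

**Theorem 3.11.** *Let $\dim Y<\infty$. Let $\mathcal W(K)$ be the family of all sets $\Lambda(h)$, where $h$ satisfies Assumption 3.1, every $\lambda h$ is pseudomonotone, and $\bar X$ is nonempty and bounded.*

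(i) *If $K$ is weakly locally compact, then $\mathcal W(K)=\{C^{*0}\}$.*

(ii) *If $K$ is boundedly weakly compact but not weakly locally compact, then $\mathcal W(K)$ consists exactly of the nonempty closed subsets of $C^{*0}$.*

(iii) *If $K$ is separable and not boundedly weakly compact, then $\mathcal W(K)$ consists exactly of the nonempty analytic subsets of $C^{*0}$.*

*Proof.* In (i), Theorem 3.8(ii) shows that only $C^{*0}$ can occur. It does occur for $f(x)=\|x-x_0\|e$ with $x_0\in K$. In (ii) and (iii), Theorem 3.9 realizes all the listed sets, so it remains to show that no others occur.

In (ii), let $\lambda_k\to\lambda$ and $x_k\in\bar X_{\lambda_k}$. A subsequence of $(x_k)$ converges weakly to some $x\in K$. Since $\lambda_kh(y,x_k)\le0$, Lemma 3.3 gives $\lambda h(y,x)\le0$ for all $y\in K$. Lemma 3.2(iv), applied to $\lambda h$, gives $x\in\bar X_\lambda$. So $\Lambda(h)$ is closed.

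In (iii), $\Lambda(h)$ is a projection of the closed subset $\{(\lambda,x):x\in\bar X_\lambda\}$ of the Polish space $C^{*0}\times K$. So it is analytic. $\square$

## 4. Problems in Hilbert space

### 4.1. Solution sets of convex quadratic problems

In this subsection $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, so $C^{*0}$ is the unit simplex $\Delta$. We show that arbitrary closed sets of solvable weights already arise for unconstrained quadratic problems.

**Theorem 4.1.** *Let $m\ge2$ and let $E\subset\Delta$ be nonempty and closed. There are continuous, strictly convex quadratic functions $f_1,\dots,f_m$ on a separable Hilbert space $H$ such that, for $K=H$ and $f=(f_1,\dots,f_m)$, we have $\Lambda(h_f)=E$ and $\bar X$ is homeomorphic to $E$.*

*Proof.* Let $I=[1,2]^m$. On $L^2(I)$ define
$$f_i(u)=\int_I\big(\tfrac12s_iu(s)^2-u(s)\big)\,ds.$$
For $\lambda\in\Delta$, the unique minimizer of $\lambda f$ is $u_\lambda(s)=1/\langle\lambda,s\rangle$. The map $\lambda\mapsto u_\lambda$ is continuous and injective. For $p\in L^2(I)$, put $\hat p(\lambda)=\langle p,u_\lambda\rangle$.

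Choose increasing finite-dimensional subspaces $V_n$ with dense union in $L^2(I)$, consisting of continuous functions with compact support in $\operatorname{int}I$. We claim that $\{\hat p:p\perp V_n\}$ is dense in $C(\Delta)$.

Let a signed measure $\nu$ annihilate this space. Then $U=\int u_\lambda\,d\nu(\lambda)$ lies in $V_n$, so it vanishes on a nonempty open set. The same formula defines $U$ as a real analytic function on $(0,\infty)^m$, so $U\equiv0$. Differentiating at $s=(1,\dots,1)$ shows that all moments of $\nu$ vanish. Hence $\nu=0$, which proves the claim.

Choose $p_n\perp V_n$ with $|\hat p_n-\operatorname{dist}(\cdot,E)|\le2^{-n}$ on $\Delta$, and let
$$H=\Big\{u\in L^2(I):\ \|u\|_H^2:=\|u\|_2^2+\sum_n\langle p_n,u\rangle^2<\infty\Big\}.$$
This space is isometric to a closed subspace of $L^2(I)\oplus\ell^2$, so it is a separable Hilbert space. It contains every $V_n$, so it is dense in $L^2(I)$.

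Restrict $f$ to $H$. By density, $\inf_H\lambda f=\lambda f(u_\lambda)$. This infimum is attained exactly when $u_\lambda\in H$, that is, when $\lambda\in E$. Hence $\bar X=\{u_\lambda:\lambda\in E\}$. Since $|\hat p_n|\le2^{-n}$ on $E$, the injection $\lambda\mapsto u_\lambda$ is continuous from $E$ into $H$. It is therefore a homeomorphism onto $\bar X$. $\square$

*Remark 4.2.* Every finite-dimensional compact metric space embeds in a simplex, so each nonempty one occurs as $\bar X$. With two criteria, $\bar X$ can be a two-point set or a Cantor set. Thus the connectedness theorems of [11, 12] do not extend to Hilbert space.

### 4.2. Infinitely many criteria and nonexpansive mappings

We now show that condition (F) cannot be dropped. Let
$$K_0=\Big\{q\in L^2[0,1]:\ 0\le q\le2,\ \int_0^1q=1\Big\}.$$
Alspach [2] constructed a map $S:K_0\to K_0$ that is an isometry for the $L^1$-norm $\|\cdot\|_1$ and has no fixed point.

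In the Hilbert space $X=L^2[0,1]\times\ell^2\times\mathbb R$, put
$$K=\{(z,b,t):\ t\ge0,\ z\in tK_0,\ \|b\|\le1\}.$$
This set is closed and convex. It is weakly locally compact because each set $K\cap\{t\le c\}$ is bounded. Let
$$Y=(\mathbb R\times L^1[0,1]\times\ell^2)^2,\qquad C=C_0\times C_0,\qquad C_0=\{(r,z,b):\|z\|_1+\|b\|\le r\}.$$

**Theorem 4.3.** *Let $A$ be any nonempty closed subset of the unit ball of $\ell^2$. There is a Lipschitz map $F:K\to L(X,Y)$ such that $h(x,y)=F(x)(y-x)$ satisfies Assumption 3.1 and*
$$\bar X=\{0\}\times A\times\{0\}.$$
*For this problem $R_1\ne\{0\}$, condition* (C) *fails, and $\bar X_\lambda=\emptyset$ for some weight $\lambda$. Its restriction to the weakly compact set $K\cap\{t\le1\}$ has a weakly disconnected solution set.*

*Proof.* *Step 1: the operator.* We use the classical resolvent of the accretive operator $\mathrm{Id}-S$. For $x=(z,b,t)\in K$ with $t>0$, the map $q\mapsto(z+Sq)/(1+t)$ is an $L^1$-contraction of $K_0$. Let $q=q(x)$ be its fixed point, so that
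$$z=tq+(q-Sq).$$
Put $J(x)=tq(x)$ for $t>0$, and $J(x)=0$ for $t=0$.

For $t>0$ and any $\tilde x=(\tilde z,\tilde b,\tilde t)\in K$, we have
$$\|\tilde tq-J(\tilde x)\|_1\le\|z-\tilde z-(t-\tilde t)q\|_1.\tag{4.1}$$
This is trivial for $\tilde t=0$. For $\tilde t>0$, let $\tilde q=q(\tilde x)$. The vector on the right equals $(1+\tilde t)(q-\tilde q)-(Sq-S\tilde q)$, whose norm is at least $\tilde t\|q-\tilde q\|_1$. This proves (4.1). Since $\|q\|_1=1$, it follows that $J:K\to L^1$ is Lipschitz.

Define
$$d(x)=\|z-J(x)\|_1+\operatorname{dist}(b,A),\qquad\delta(x)=\frac{d(x)^2}{8\,(d(x)+24t)},$$
with $\delta(x)=0$ when $d(x)=t=0$. The function $(d,t)\mapsto d^2/(d+24t)$ has bounded partial derivatives on the positive quadrant and is increasing in $d$. So $\delta$ is Lipschitz.

For $t>0$ we have $z-J(x)=q-Sq\ne0$. Consequently, $\delta$ vanishes exactly on $\{0\}\times A\times\{0\}$.

For $v=(\zeta,\beta,\sigma)\in X$, let
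$$F(x)v=\Big(\big(-\sigma\delta(x),\ t\zeta-\sigma J(x),\ t\beta\big),\ \big(-2\sigma,\ \zeta,\ \beta\big)\Big).$$
Then $F$ is Lipschitz. Moreover, $F(x)v\in-\operatorname{int}C$ if and only if
$$\|t\zeta-\sigma J(x)\|_1+t\|\beta\|<\sigma\delta(x)\qquad\text{and}\qquad\|\zeta\|_1+\|\beta\|<2\sigma.\tag{4.2}$$

*Step 2: $C$-pseudomonotonicity.* Let $x,\tilde x\in K$ and $v=x-\tilde x$. We must show that $F(x)v\in-\operatorname{int}C$ implies $F(\tilde x)v\in-\operatorname{int}C$.

Assume (4.2). Then $0<\sigma=t-\tilde t\le t$ and $d:=d(x)>0$. Put
$$\kappa=\frac{\|\zeta-\sigma q\|_1+\|\beta\|}{\sigma}.$$
By (4.2), $t\kappa<\delta(x)\le d/8$ and $\kappa<3$. By (4.1),
$$\|\tilde t\zeta-\sigma J(\tilde x)\|_1+\tilde t\|\beta\|\le\tilde t\sigma\kappa+\sigma^2\kappa=\sigma t\kappa<\sigma\delta(x).$$
The second inequality of (4.2) does not depend on $x$. So it suffices to prove $\delta(\tilde x)\ge\delta(x)$.

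We have
$$(z-J(x))-(\tilde z-J(\tilde x))=(\zeta-\sigma q)-(\tilde tq-J(\tilde x)).$$
Together with (4.1), this gives $d(\tilde x)\ge(1-\eta)d$, where $\eta=2\sigma\kappa/d<\frac14$. Furthermore,
$$\eta\,(d+24t)=2\sigma\kappa+48\sigma\,\frac{t\kappa}d\le12\sigma.$$
Hence $(1-\eta)^2(d+24t)\ge d+24t-24\sigma=d+24\tilde t$, and
$$\delta(\tilde x)\ge\frac{(1-\eta)^2d^2}{8\,(d+24\tilde t)}\ge\frac{d^2}{8\,(d+24t)}=\delta(x).$$

*Step 3: the solution set.* If $\delta(x)=0$, no $v$ satisfies (4.2), so $x\in\bar X$. If $\delta(x)>0$, take $v=(q,0,1)$, with $q=q(x)$ when $t>0$ and any $q\in K_0$ when $t=0$. Then $x+v\in K$ and (4.2) holds. This proves the formula for $\bar X$.

Every $y\in D(x)$ has a larger last coordinate than $x$, so (C) fails. The inclusion $F(y)v\in\operatorname{int}C$ requires $\sigma<0$, so $(q,0,1)\in R_1$ for each $q\in K_0$. The real coordinate of the second factor of $Y$, once normalized, is a weight. Its scalarization is a positive multiple of $-\sigma$, and it has no solution on $K$.

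On $K\cap\{t\le1\}$, small positive multiples of the vectors $v$ above remain feasible when $t<1$. The restricted solution set is therefore $\bar X\cup(K\cap\{t=1\})$. The weakly continuous function $t$ disconnects it. $\square$

*Remark 4.4.* With a two-point set $A$, Theorem 4.3 refutes statements (a)–(d) of Theorem 3.10 on one weakly locally compact set. We have not determined exactly which sets $K$ satisfy these statements for every infinite-dimensional $Y$.
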